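# How Much Emphasis Does State-Dependent Bootstrapping Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emphatic TD(λ) is stable for every state-dependent choice of λ, whereas conventional TD(λ) can diverge even under on-policy training. We determine how far the emphasis can be reduced or improved in the on-policy case. For a constant discount γ, it can be dropped on all problems and for all functions λ if and only if $\gamma\le\sqrt3/2$. More generally, we give the threshold on the ratio of largest to smallest emphasis at which stability can be guaranteed. The matching example has one feature and defeats every way of computing the emphasis. We also find the best worst-case approximation error of any feature-independent emphasis, for state-dependent discounting, bootstrapping and interest. It is attained without a followon trace. When only λ varies, over $[0,1]$, and $\gamma\to1$, emphatic TD(λ) can be improved by a factor of exactly 4 in range of emphasis, or exactly 4/3 in error. When interest varies, its worst-case error can be improved by an unbounded factor.

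**Keywords:** temporal-difference learning, emphasis, state-dependent bootstrapping, stability, lower bounds

## 1. Emphasis and State-Dependent Bootstrapping

A temporal-difference (TD) method learns each prediction partly from later predictions. Some of those later predictions deserve more trust than others, so it is natural to let the bootstrapping parameter λ depend on the state. Sutton and Singh (1994), White and White (2016), and Xu, van Hasselt and Silver (2018) all proposed ways of doing so. The on-policy guarantees of Tsitsiklis and Van Roy (1997), however, are for constant λ. A two-state example due to Yu, with $\gamma=0.95$, shows that linear TD(λ) can diverge when λ varies (Mahmood et al. 2015; Ghiassian, Rafiee & Sutton 2017).

Sutton, Mahmood and White (2015) obtained stability for arbitrary discount, bootstrapping and positive interest functions by scaling the updates with an *emphasis*, computed from a followon trace. Other stabilizing weights were later found for the on-policy case: $1-\lambda(s)$ by Anand and Precup (2021), and $1-\gamma(s)\lambda(s)$ by Chelu et al. (2022). Hallak et al. (2016) bounded the error of emphatic TD(λ) for constant λ, and Gu, Ghiassian and Sutton (2019) asked, on empirical grounds, whether all TD learning should use emphasis. These works supply sufficient conditions, upper bounds and individual counterexamples. As far as we know, none determines when emphasis is necessary, how much is necessary, or which emphasis is best.

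In this paper we answer these three questions for on-policy training, in the worst case over problems. The answers bear on both closing proposals of Sutton et al. One proposal was to obtain a milder algorithm by examining the matrix of the expected update directly. We show that, for given λ, knowing this matrix does not reduce the worst-case range of emphasis (Theorem 1). The other was that emphasis should improve error bounds when λ, γ or interest varies. We find the optimal bound and an emphasis attaining it (Theorems 2 and 3). Our lower bounds use on-policy problems, so they also apply to methods designed for off-policy training.

We first derive one inequality that holds on every Markov chain, along with cycles on which it is tight. We apply it to stability, then to approximation error, and finally treat undiscounted episodes. The method is in the spirit of dissipation inequalities (Willems 1972) and the lossless S-procedure (Megretski & Treil 1993), though no result of those papers is used.

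## 2. A Balance Inequality and Cycles That Attain It

Consider a finite irreducible Markov chain with transition matrix $P$, started in its stationary distribution $d$. We write $\mathbb E$ for averages over $d$. Each state has a discount $\gamma(s)\in[0,1)$, a bootstrapping parameter $\lambda(s)\in[0,1]$ and an interest $i(s)>0$. We call this triple the *type* of the state. The feature vectors $\phi(s)$ are the rows of a matrix $\Phi$ with independent columns. The algorithms we consider are

$$
\theta_{t+1}=\theta_t+\alpha\big(R_{t+1}+\gamma_{t+1}\theta_t^\top\phi_{t+1}-\theta_t^\top\phi_t\big)e_t,
\qquad e_t=\gamma_t\lambda_te_{t-1}+M_t\phi_t .
$$

The emphasis $M_t$ may be computed in any way from the trajectory so far, provided that $m(s)\doteq\lim_t\mathbb E[M_t\mid S_t=s]$ exists and is positive. We call it *memoryless* if it depends only on the current type. Conventional TD(λ) has $M_t=1$. Emphatic TD(λ) has $M_t=\lambda_ti_t+(1-\lambda_t)F_t$, where $F_t=\gamma_tF_{t-1}+i_t$.

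Let $D,M,\Gamma,\Lambda$ be the diagonal matrices of $d,m,\gamma,\lambda$. The calculation in Section 6 of Sutton et al. (2015) applies to any such emphasis. It gives the expected update $\mathbf b-\mathbf A\theta$, where

$$
\mathbf A=\Phi^\top DMB\,\Phi,\qquad \mathbf b=\Phi^\top DMB\,v_\pi,\qquad B\doteq(I-P\Gamma\Lambda)^{-1}(I-P\Gamma),
$$

and $v_\pi$ is the value function. The algorithm is *stable* if the eigenvalues of $\mathbf A$ have positive real parts.

For a vector $v$ over the states, put $g\doteq Bv$. The quadratic form of the *key matrix* $DMB$ is then $\mathbb E[mvg]$. If this form is positive definite, the algorithm is stable for all features. If it is negative at $v$, then using $v$ as the only feature gives $\mathbf A<0$.

The equation $g=Bv$ is equivalent to

$$
v-g=P\Gamma(v-\Lambda g). \tag{1}
$$

For each type $\tau$, define

$$
f_\tau(v,g)\doteq|v-g|^2-\gamma^2|v-\lambda g|^2 .
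$$

For real arguments this is $(1-\gamma^2)v^2-2(1-\gamma^2\lambda)vg+(1-\gamma^2\lambda^2)g^2$. It takes both signs if $\gamma(1-\lambda)>0$, and is nonnegative otherwise. Applying Jensen's inequality and $d^\top P=d^\top$ to (1), as Tsitsiklis and Van Roy did for constant λ, gives the *balance inequality*

$$
\mathbb E\,f(v,g)\le0, \tag{2}
$$

where $f$ is evaluated at each state with that state's type.

Our upper bounds for discounted problems will follow from (2). For the lower bounds we use deterministic cycles, numbered so that state $j+1$ moves to state $j$. On a cycle, (1) says that

$$
z_j\doteq v_j-g_j\quad\text{satisfies}\quad z_{j+1}=\gamma_j(v_j-\lambda_jg_j).
$$

Hence $f(v_j,g_j)=|z_j|^2-|z_{j+1}|^2$. Conversely, any real or complex numbers satisfying these relations around a cycle have $g=Bv$.

Suppose we give a state the type $\tau$ and impose $g=kv$ there, for some $k\ne1$. The state then multiplies $z$ by $\gamma(1-\lambda k)/(1-k)$. Call the pair $(\tau,k)$ *rising* if $f_\tau(1,k)<0$ and *falling* if $f_\tau(1,k)>0$. From one rising pair and one falling pair we build a *hill*:

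1. Starting from $z=1$, add rising states until $|z|^2$ reaches some large value $h$, the height of the hill.
2. Add falling states until $|z|\le1$.
3. Add one *connector* state of the rising type, whose $(v,g)$ solves $v-g=z$ and $\gamma(v-\lambda g)=1$.

A rising type has $\gamma(1-\lambda)>0$, so the connector's values exist and are bounded independently of $h$. Every hill begins and ends with $z=1$, so any sequence of hills closes into a cycle. By telescoping,

$$
\sum_{\text{rising}}f=-(h-1),\qquad h-1\le\sum_{\text{falling}}f\le h. \tag{3}
$$

## 3. The Least Emphasis That Gives Stability

Let $\mathcal T$ be a compact set of permitted types, and confine the emphasis to $[1,R]$. Only the ratio $R$ matters, because a common factor can be moved into the step size. For each type define

$$
\ell_\tau,\ u_\tau\doteq1-\gamma^2\lambda\ \mp\ \sqrt{(1-\gamma^2)(1-\gamma^2\lambda^2)},
\qquad R^*\doteq\frac{\max_{\mathcal T}\ell_\tau}{\min_{\mathcal T}u_\tau}.
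$$

Note that $\ell_\tau u_\tau=\gamma^2(1-\lambda)^2$ and $0\le\ell_\tau<u_\tau$. The quadratic form

$$
2Nvg+f_\tau(v,g) \tag{4}
$$

is positive definite exactly when $\ell_\tau<N<u_\tau$. At $N=\ell_\tau$ it is a square vanishing on $g=\kappa_\tau v$, and at $N=u_\tau$ it is a square vanishing on $g=-\kappa_\tau v$, where

$$
\kappa_\tau\doteq\sqrt{(1-\gamma^2)/(1-\gamma^2\lambda^2)}.
$$

Suppose first that $R>R^*$. Choose $c$ with $\max\ell_\tau/R<c<\min u_\tau$, and let $N_\tau$ be the point of $[c,cR]$ nearest to $1-\gamma^2\lambda$. Then $\ell_\tau<N_\tau<u_\tau$. Averaging (4) and using (2) gives $\mathbb E[Nvg]>0$ for every $v\ne0$. Thus the emphasis $m=N/c$ gives stability.

Now suppose that $1\le R<R^*$. Let $\tau$ maximize $\ell$ and let $\sigma$ minimize $u$. Since $\ell_\tau>0$, we have $\kappa_\tau<1$. Build a cycle from one hill, with rising pair $(\tau,\kappa_\tau)$ and falling pair $(\sigma,-\kappa_\sigma)$. At every rising state $vg=-f/(2\ell_\tau)>0$, and at every falling state $vg=-f/(2u_\sigma)<0$. By (3), every $m$ with values in $[1,R]$ satisfies

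$$
\sum_jm_jv_jg_j\le\frac{h-1}{2}\left(\frac R{\ell_\tau}-\frac1{u_\sigma}\right)+O(1),
$$

where the last term comes from the connector. This is negative for large $h$. We have proved the following.

**Theorem 1 (Least range of emphasis).** *Let $R\ge1$.*

- *If $R>R^*$, one memoryless emphasis with values in $[1,R]$ is stable on every problem with types in $\mathcal T$.*
- *If $R<R^*$, there is a deterministic cycle with types in $\mathcal T$ and a single feature such that $\mathbf A<0$ for every emphasis with values in $[1,R]$. This includes emphases chosen with full knowledge of the chain, the feature and the rewards.*

The threshold is especially simple when γ is constant and λ ranges over $[a,b]$. Write $\gamma=\cos\omega$ and $\gamma\lambda=\cos\psi$. Then $\ell=1-\cos(\psi-\omega)$ and $u=1-\cos(\psi+\omega)$, and both increase with $\psi$. Taking $R=1$, conventional TD(λ) is always stable if

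$$
\arccos(\gamma a)-\arccos(\gamma b)<2\arccos\gamma, \tag{5}
$$

and it can diverge if the strict inequality is reversed. For $b=1$, condition (5) reads $a>4\gamma^2-3$. At $\gamma=0.99$, for instance, it is already unsafe to use $\lambda=0.9$ in some states and $\lambda=1$ in others.

For $[a,b]=[0,1]$, the boundary is $\gamma=\sqrt3/2$, and we can settle the boundary case too. There $N=1/2$ makes (4) nonnegative for all λ. If $\mathbb E[vg]=0$, then (4) vanishes at every state and Jensen's inequality in (2) is an equality.

The first fact gives $g=v/2$ where $\lambda=0$, $g=-v$ where $\lambda=1$, and $v=g=0$ elsewhere. The second says that, going backward along any possible transition, $z=v-g$ is multiplied by $\sqrt3$ or $\sqrt3/2$, or is zero at both ends. No nonempty product of these two factors equals one, since no positive power of 3 is a power of 4. Following a closed path, we find that $z$ vanishes somewhere. By irreducibility it vanishes everywhere, and so $v=0$.

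**Corollary.** *With constant discount γ, on-policy linear TD(λ) is stable for all chains, features and functions $\lambda:\mathcal S\to[0,1]$ if and only if $\gamma\le\sqrt3/2$. For larger γ, the threshold on the range of emphasis is*

$$
R^*=\frac{1-\sqrt{1-\gamma^2}}{2(1-\gamma^2)}\ \sim\ \frac1{4(1-\gamma)}\qquad(\gamma\to1).
$$

With unit interest, emphatic TD(λ) has $m=(1-\gamma\lambda)/(1-\gamma)$, whose range is $1/(1-\gamma)$. Asymptotically, this range can be reduced by a factor of four and no more.

A small example comes close to the threshold. Take a five-state cycle with $\lambda=0$ at one state and $\lambda=1$ at the others. Let the feature be 2 at the first state, and $\gamma^j$ at the state $j$ steps before it. Conventional TD(λ) then has

$$
5\mathbf A=4(1-\gamma^5)-(\gamma^2+\gamma^4+\gamma^6+\gamma^8),
$$

which is about $-0.085$ at $\gamma=0.87$. For comparison, $\sqrt3/2\approx0.866$.

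Below $\sqrt3/2$, other ways of choosing when to bootstrap are safe as well, including state-dependent $n$-step returns. If the target bootstraps after a random number $n\ge1$ of steps, the relevant form is $\mathbb E[v(S_0)(v(S_0)-\gamma^nv(S_n))]$. Put $y_t=|v(S_t)|$ and $w_t=\sup_{j\ge1}\gamma^jy_{t+j}$. Since $w_{t-1}=\gamma\max(y_t,w_t)$,

$$
y_t^2+w_t^2-w_{t-1}^2=\min(y_t,w_t)^2+(1-\gamma^2)\max(y_t,w_t)^2\ge2\sqrt{1-\gamma^2}\,y_tw_t .
$$

Taking stationary expectations shows that the form is at least $\big(1-\tfrac1{2\sqrt{1-\gamma^2}}\big)\mathbb E v^2$. This is positive for $v\ne0$ when $\gamma<\sqrt3/2$.

## 4. The General Case: Approximation Error

We turn from stability to the quality of the fixed point. Let $\langle x,y\rangle\doteq\mathbb E[i\,x\bar y]$, so that the mean square value error is $\mathrm{MSVE}(\theta)=\|\Phi\theta-v_\pi\|^2$. The *approximation factor* of an emphasis on a chain is the least $C\in[1,\infty]$ such that, for all features and rewards, $\mathbf A$ is invertible and

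$$
\mathrm{MSVE}(\mathbf A^{-1}\mathbf b)\le C\min_\theta\mathrm{MSVE}(\theta).
$$

The factor is infinite if some $\mathbf A$ is singular. Here the emphasis may depend on the chain and its types. Like that of emphatic TD(λ) with given interest, it does not depend on the features or rewards.

The factor is governed by the angle through which $L\doteq\mathrm{diag}(m/i)\,B$ turns vectors. This is Gustafson's (1968) operator angle, and it is related to the fixed-feature bounds of Yu and Bertsekas (2010) and Scherrer (2010). We need only the following fact: for $C\ge1$, the factor exceeds $C$ if some real $y$ satisfies

$$
\langle y,Ly\rangle<\|y\|\,\|Ly\|/\sqrt C. \tag{6}
$$

To see this, suppose first that $\langle y,Ly\rangle\le0$. The form is positive at the constant vector $\mathbf 1$, because $B\mathbf 1>0$. It therefore vanishes at some nonzero vector, and that feature has $\mathbf A=0$.

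Otherwise, choose rewards with $v_\pi=y$, and use the single feature $\phi=y-\langle y,Ly\rangle Ly/\|Ly\|^2$, which is nonzero by (6). Then $\mathbf b=\langle\phi,Ly\rangle=0$. So either $\mathbf A=0$, or the fixed point is zero and has error $\|y\|^2$. Meanwhile $\theta=1$ has error $\langle y,Ly\rangle^2/\|Ly\|^2<\|y\|^2/C$.

Now let $\mathcal T$ be finite, and let it contain a type $\tau_0$ with $\gamma(1-\lambda)>0$. Call an emphasis *permitted* if $m(s)\in J_\tau$ at every state of type $\tau$. The sets $J_\tau$ are either all compact subintervals of $(0,\infty)$ or all equal to $(0,\infty)$. This covers a fixed memoryless emphasis, a restriction on the range, and no restriction. Let $\mathcal K$ be the closed convex cone generated by $\prod_\tau J_\tau$.

We will show that the factor $C$ can be guaranteed exactly when there are $p\in\mathbb R$ and $N\in\mathcal K$ such that

$$
q_\tau(v,g)\doteq\Big(1-\frac1C\Big)iv^2-\frac{(iv-N_\tau g)^2}{i}+p\,f_\tau(v,g)\ \ge\ 0
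\quad\text{for all }\tau\in\mathcal T,\ v,g\in\mathbb R. \tag{7}
$$

**Sufficiency.** Setting $g=0$ in (7) shows that $p>0$. Setting $g=v$ then shows that $N_\tau>0$. So $N$ is a multiple of a permitted emphasis. Averaging (7) and using (2),

$$
\|v\|^2/C\le\mathbb E\big[2Nvg-N^2g^2/i\big].
$$

In particular, the key matrix is positive definite. Let $v=\Phi\mathbf A^{-1}\mathbf b-v_\pi$, and let $r=\Phi\theta-v_\pi$ for any $\theta$. The fixed-point equation gives $\mathbb E[N(v-r)g]=0$, and therefore

$$
\|v\|^2/C\le\mathbb E\big[2Nrg-N^2g^2/i\big]\le\|r\|^2 .
$$

**Necessity.** Suppose (7) has no solution. We construct one cycle on which every permitted emphasis has factor greater than $C$. Listing $\tau_0$ twice if necessary, assume there are at least two types.

The first step is to find second moments for $(v,g)$ that witness the failure of (7). Identify each quadratic form with its symmetric $2\times2$ matrix. The least eigenvalue among the $q_\tau$ is a continuous, negative function of $(p,N)$.

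The set on which this function is at least $-1$ is compact. Indeed, $q_{\tau_0}\le iv^2+pf_{\tau_0}$ bounds $p$, because $f_{\tau_0}$ takes both signs. Evaluating at $(v,g)=(0,1)$ then bounds $N$. The supremum of the function is therefore negative.

That least eigenvalue is the minimum of $\sum_\tau\mathrm{tr}(q_\tau X_\tau)$ over positive semidefinite matrices

$$
X_\tau=\begin{pmatrix}V_\tau&U_\tau\\U_\tau&G_\tau\end{pmatrix}
$$

of total trace one. This sum is concave in $(p,N)$ and linear in $X$, and $X$ ranges over a compact convex set. By the minimax theorem (Sion 1958), a single $X$ makes its supremum over $(p,N)$ negative. Since $p$ is unrestricted, the numbers $\Delta_\tau\doteq\mathrm{tr}(f_\tau X_\tau)$ sum to zero, and

$$
\inf_{N\in\mathcal K}\sum_\tau\Big(i_\tau V_\tau-2N_\tau U_\tau+\frac{N_\tau^2G_\tau}{i_\tau}\Big)>\Big(1-\frac1C\Big)\sum_\tau i_\tau V_\tau . \tag{8}
$$

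Adding positive semidefinite matrices to the $X_\tau$ cannot decrease the left side, so (8) survives small additions. Add a small multiple of the identity to each $X_\tau$ with $\tau\ne\tau_0$, chosen so that their $\Delta_\tau$, and the sum of these, are nonzero. Restore $\sum_\tau\Delta_\tau=0$ by adding a small positive definite matrix to $X_{\tau_0}$, which is possible because $f_{\tau_0}$ takes both signs. Now every $X_\tau$ is positive definite and every $\Delta_\tau$ is nonzero.

The second step is to realize these moments on a cycle. Choose a complex $k_\tau$ with $\operatorname{Re}k_\tau=U_\tau/V_\tau$ and $|k_\tau|^2=G_\tau/V_\tau$. It is not real, so $k_\tau\ne1$. Then $V_\tau f_\tau(1,k_\tau)=\Delta_\tau$, and the summand in (8) equals $V_\tau|i_\tau-N_\tau k_\tau|^2/i_\tau$.

For each rising $\tau$ and falling $\sigma$, put

$$
w_{\tau\sigma}=|\Delta_\tau|\,\Delta_\sigma\Big/\sum_{\sigma'\text{ falling}}\Delta_{\sigma'} .
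$$

These weights have row sums $|\Delta_\tau|$ and column sums $\Delta_\sigma$. For large $T$, build for each pair a hill of height $h=\Theta(\sqrt T)$, and take $\lfloor Tw_{\tau\sigma}/h\rfloor$ copies of it. Join all the copies into one cycle.

There are $O(\sqrt T)$ hills. By (3), the sum of $|v_j|^2$ over the non-connector states of type $\tau$ is

$$
W_\tau=TV_\tau+O(\sqrt T),
$$

and the connectors contribute $O(\sqrt T)$ in all.

Take any permitted $m$ and any $c\ge0$. Let $N_\tau$ be the $|v|^2$-weighted mean of $cm$ over the non-connector states of type $\tau$. Then $N\in\mathcal K$. By convexity and (8), for $T$ large enough independently of $m$ and $c$,

$$
\sum_j\frac{|i_jv_j-cm_jg_j|^2}{i_j}
\ \ge\ \sum_\tau W_\tau\frac{|i_\tau-N_\tau k_\tau|^2}{i_\tau}
\ >\ \Big(1-\frac1C\Big)\sum_ji_j|v_j|^2 .
$$

That is, $\|v-cLv\|^2>(1-1/C)\|v\|^2$ for all $c\ge0$. Minimizing over $c$ gives

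$$
\operatorname{Re}\langle v,Lv\rangle<\|v\|\,\|Lv\|/\sqrt C. \tag{9}
$$

The last step is to obtain a real vector. Put $\beta=\|v\|/\|Lv\|$. The values of $\|y\|^2-\beta^2\|Ly\|^2$ at $y=\operatorname{Re}v$ and $y=\operatorname{Im}v$ sum to zero. By the intermediate value theorem, multiplying $v$ by a suitable complex number of modulus one makes both values zero. Each side of (9) is then the sum of the corresponding sides of (6) for these two vectors. So one of them satisfies (6), which completes the proof.

**Theorem 2 (Exact criterion for the approximation factor).** *For $1\le C<\infty$, the following are equivalent:*

1. *On every chain with types in $\mathcal T$, some permitted emphasis has factor at most $C$.*
2. *One permitted memoryless emphasis is stable and has factor at most $C$ on all such chains.*
3. *The inequalities (7) have a solution.*

## 5. The Best Emphasis

When the emphasis is unrestricted, (7) can be solved in closed form. Define

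$$
Y\doteq\max_{\mathcal T}\frac{i}{1-\gamma^2},\qquad
Z\doteq\max_{\mathcal T}\frac{\gamma^2(1-\lambda)^2}{i\,(1-\gamma^2\lambda^2)} .
$$

Setting $g=0$ in (7) gives $p\ge Y/C$. Inequality (7) also requires the form $\tilde q_\tau\doteq(1-1/C)iv^2+pf_\tau$ to be nonnegative. Since

$$
\min_gf_\tau(1,g)=-\frac{\gamma^2(1-\lambda)^2}{1-\gamma^2\lambda^2},
$$

this holds for all types exactly when $pZ\le1-1/C$. Together these conditions force $C\ge1+YZ$.

Conversely, take $C=1+YZ$ and $p=Y/C$. Then $\tilde q_\tau$ is nonnegative, and its $v^2$ coefficient is $p(iZ+1-\gamma^2)\ge i$. Completing the square in $v$ gives

$$
\tilde q_\tau\ge i\Big(v-\frac{1-\gamma^2\lambda}{iZ+1-\gamma^2}\,g\Big)^2 .
$$

This is (7) for the emphasis in the following theorem.

**Theorem 3 (Optimal emphasis).** *The smallest approximation factor that any emphasis can guarantee on all chains with types in $\mathcal T$ is*

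$$
C^*=1+YZ.
$$

*It is attained by the stable, memoryless emphasis*

$$
m^*(s)=\frac{i(s)\,\big(1-\gamma(s)^2\lambda(s)\big)}{i(s)Z+1-\gamma(s)^2}.
$$

Consider constant γ and unit interest, and let $a$ be the smallest permitted λ. Then

$$
m^*\propto1-\gamma^2\lambda,\qquad C^*=\frac{(1-\gamma^2a)^2}{(1-\gamma^2)(1-\gamma^2a^2)} .
$$

Up to scale, this is the only optimal memoryless emphasis. At $C=C^*$ the value of $p$ is forced and the $v^2$ coefficient of every $q_\tau$ vanishes, so the $vg$ coefficient must vanish too. The same weights arise as the on-policy limit of the trace of Hallak et al. (2016) when its decay rate is set to $\gamma^2$.

We can now measure how far emphatic TD(λ) is from optimal.

**When only λ varies.** Let λ range over $[0,1]$, so that $C^*=1/(1-\gamma^2)$. Emphatic TD(λ) has $m\propto1-x$, where $x=\gamma\lambda$. With $C=\frac43C^*$, $p=1$ and $N=1-x$,

$$
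q=\tfrac14(1-\gamma^2)v^2-2x(1-\gamma)vg+2x(1-x)g^2 .
$$

This is nonnegative because $2x(1-\gamma)\le(1+\gamma)(1-x)$. So the factor of emphatic TD(λ) is at most $\frac43C^*$.

For the matching lower bound, suppose (7) holds with $N=c$ at $\lambda=0$ and $N=c(1-\gamma)$ at $\lambda=1$. Write $\eta=\sqrt{1-\gamma^2}$, and assume $\gamma>\eta$. As above, $p\le1/\gamma^2$. The determinant condition at $\lambda=0$ gives $(c-p)^2\le p^2\eta^2$. The one at $\lambda=1$ then gives

$$
(p\eta^2-1/C)\,p\eta^2\ \ge\ (1-\gamma)^2\big(p(1+\gamma)-c\big)^2\ \ge\ (1-\gamma)^2p^2(\gamma-\eta)^2 .
$$

Rearranging,

$$
\frac{C^*}{C}\le\frac1{\gamma^2}\left(1-\frac{(\gamma-\eta)^2}{(1+\gamma)^2}\right)\ \longrightarrow\ \frac34\qquad(\gamma\to1).
$$

By Theorem 2, the constant $4/3$ is asymptotically exact.

**When interest varies.** Fix $\gamma\in(0,1)$, let $\lambda=1-\varepsilon$ everywhere, and permit the interests $1$ and $\varepsilon^{-2}$. Theorem 3 gives $C^*\le1+\gamma^2/(1-\gamma^2)^2$ for every $\varepsilon$.

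Now run emphatic TD(λ) on a long cycle with one high-interest state. Its successor $s_1$ has $m(s_1)=\Theta(1/\varepsilon)$, and a state $s_2$ far enough downstream has $m(s_2)=O(1)$. Let $y$ equal $\sqrt\varepsilon$ at $s_1$, one at $s_2$, and zero elsewhere. The matrix $I-B$ is nonnegative with row sums $O(\varepsilon)$. Omitting the common factor $d$, we obtain

$$
\langle y,Ly\rangle\le\sum_sm(s)y(s)^2=O(1),\qquad\|y\|\ge1,\qquad
\|Ly\|\ge m(s_1)\big(\sqrt\varepsilon-O(\varepsilon)\big)=\Omega(\varepsilon^{-1/2}).
$$

By (6), the factor of emphatic TD(λ) is $\Omega(1/\varepsilon)$, while that of $m^*$ stays bounded.

## 6. Undiscounted Episodes

As $\gamma\to1$, condition (5) leaves no room for λ to vary. Without discounting, the room is set by the length of the episodes. Suppose every episode visits at most $H$ nonterminal states, each with $\gamma=1$ and $\lambda\in[a,b]$, where $a<b$. The terminal state has zero discount and zero features.

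Consider conventional TD(λ). For $v=\Phi y$, define the scalar trace $e_t=\lambda_te_{t-1}+v(S_t)$, with $e_0=0$. Then $y^\top\mathbf Ay$ is a positive multiple of the expectation, over episodes, of

$$
Q=\sum_te_t\big(v(S_t)-v(S_{t+1})\big)=\sum_t(e_t-\lambda_te_{t-1})(e_t-e_{t-1}).
$$

Each term of the last sum equals $\frac12\big[(1+\lambda_t)(e_t-e_{t-1})^2+(1-\lambda_t)(e_t^2-e_{t-1}^2)\big]$.

Put $c=(1+a)/(1-a)$. Take a deterministic episode of $j$ states with $\lambda=b$ followed by $n$ states with $\lambda=a$. Choose the feature so that $e$ rises to one in $j$ equal steps and then falls by $1/(n+c)$ per step. Summing gives

$$
2Q=\frac{1+b}{j}+\frac{1+a}{n+c}-(b-a). \tag{10}
$$

By the Cauchy–Schwarz inequality, (10) is positive whenever $j+n$ is less than

$$
H^*\doteq\frac{\big(\sqrt{1+a}+\sqrt{1+b}\big)^2}{b-a}-\frac{1+a}{1-a}.
$$

It is zero at the positive real pair with $j+n=H^*$ and $j/(n+c)=\sqrt{(1+b)/(1+a)}$. Increasing both numbers to the next integers makes it negative, with $j+n\le H^*+2$.

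It remains to show that no episode shorter than $H^*$ is unsafe. Let $p_t$ be the minimum of the first $t$ terms of the last sum for $Q$, subject to $e_t=1$. As long as these minima are positive, the partial sums are positive definite, and

$$
p_1=1,\qquad p_t=1-\frac{(1+\lambda_t)^2}{4(\lambda_t+p_{t-1})}\le p_{t-1}.
$$

This expression increases with $p_{t-1}$ and is concave in $\lambda_t$. Comparing the endpoints, it is minimized by $b$ when $p_{t-1}\ge(1-ab)/(2+a+b)$ and by $a$ otherwise. Since $p_t$ never increases, a worst sequence consists of $j\ge1$ copies of $b$ followed by $n\ge0$ copies of $a$.

In the variable $\xi=2p-(1-\lambda)$, the recursion is $\xi\mapsto(1+\lambda)\xi/(1+\lambda+\xi)$. After the first $j$ states, $\xi=(1+b)/j$. Changing λ from $b$ to $a$ subtracts $b-a$ from $\xi$. If (10) is positive, the result exceeds $-(1+a)/(n+c)$. Each later step reduces the denominator in this bound by one. Hence $\xi>-(1+a)/c=-(1-a)$ throughout, which means $p>0$. This proves our last result.

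**Theorem 4 (Longest safe episode).** *If $H<H^*$, conventional on-policy TD(λ) is stable on every such problem. If $H\ge H^*+2$, it is unstable on a deterministic problem with one feature.*

For $\lambda\in[0.8,0.9]$, for example, $H^*$ is about 65.

## 7. Conclusions and Future Work

State-dependent bootstrapping needs no emphasis when $\gamma\le\sqrt3/2$, or when λ stays in the band (5). For unrestricted λ and γ near one, it needs an emphasis whose range is proportional to $1/(1-\gamma)$, however that emphasis is computed. In this regime emphatic TD(λ) is within small constants of optimal in both range and error. When interest varies it can be far from optimal, and the emphasis of Theorem 3 closes the gap.

Three limitations remain. First, like the theorem of Sutton et al., our results concern the expected update and its fixed point, and say nothing about the speed of learning. Second, the error lower bounds, unlike the stability lower bound, assume an emphasis that ignores the features and rewards. An emphasis that uses them may do better.

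Third, we have treated off-policy training only in part. Inequality (2) still holds there, with averages over the behavior distribution $d_\mu$, if $\gamma(s)^2$ is replaced in $f$ by $\gamma(s)^2[d_\mu^\top P_\pi]_s/d_\mu(s)$. The upper bounds of Theorems 1–3 therefore carry over whenever this quantity is below one at every state. The best emphasis beyond that range is not determined here.
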